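# A Poisson Comparison Theorem and a PAC-Bayes-kl Inequality for Self-Bounding Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every self-bounding function of independent random variables is dominated in convex order by the Poisson distribution with the same mean. The comparison is optimal for every convex function, and the inequality of Boucheron, Lugosi, and Massart (2000) is its special case for exponentials. The proof rests on a new decomposition, which represents a self-bounding function as a sum of terms whose conditional means add up to a constant. We also show that self-bounding functions, including certifiable functions, admit bounded size-bias couplings. Among the consequences are tail bounds that match the Poisson tail up to a factor tending to one, a Rosenthal inequality with the optimal constant, and a PAC-Bayes-kl inequality for self-bounding functions. The last of these gives a kl inequality for the variance, as asked for by Tolstikhin and Seldin (2013).

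## 1 Introduction

PAC-Bayesian analysis turns concentration for a single hypothesis into a guarantee for all posterior distributions at once. The guarantee can only be as good as the concentration result it starts from. For the empirical loss we have an exact result: among sums of independent variables in $[0,1]$ with a given mean, the binomial maximizes the expectation of every convex function [3, 4]. This comparison underlies the PAC-Bayes-kl inequality for bounded losses [2, 3]. It also leads to tail bounds that recover the factor lost by Chernoff's method [10, 11].

Many statistics in learning theory are not sums. Examples are the empirical variance, the empirical VC dimension, the VC entropy, conditional Rademacher averages, and suprema of nonnegative empirical processes. What they share is the *self-bounding* property: the total influence of the observations on the statistic is controlled by the statistic itself [5–9]. Tolstikhin and Seldin [1] brought this property into PAC-Bayesian analysis in order to bound the variance. They proposed, as future work, to decrease the last term of their bound through a PAC-Bayes-kl inequality for the variance.

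Their proposal raises a more basic question. Does the comparison theorem behind the PAC-Bayes-kl inequality have a counterpart for self-bounding functions? These functions are usually analyzed by the entropy method, which controls exponential and polynomial moments but does not identify an extremal distribution.

In this work we show that an extremal distribution exists and that it is Poisson. If $Z$ is self-bounding and $N$ is a Poisson variable with the same mean, then

$$\mathbb E[\varphi(Z)]\le \mathbb E[\varphi(N)]\qquad\text{for every convex }\varphi .$$

The function $Z$ may be real-valued and need not be monotone or symmetric.

The derivation has two parts. We first decompose $Z$ into terms that obey the same identities as the terms of an independent sum. The decomposition then yields a difference inequality for $\mathbb E[(Z-k)_+]$, which the Poisson distribution satisfies with equality. Neither part uses entropy.

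Section 2 gives the definitions and reviews earlier results. Section 3 states our results and Section 4 proves the main ones. Section 5 gives examples and Section 6 concludes. Two corollaries are proved in the appendices.

## 2 Problem Setting and Background

### 2.1 Notations and Definitions

Let $S=(X_1,\dots,X_n)$ be independent random variables with values in arbitrary measurable spaces. All functions are assumed measurable. We write $\mathbb E_i$ for integration over $X_i$ with the other variables fixed, and $\mathbb E_T=\prod_{i\in T}\mathbb E_i$ for $T\subseteq\{1,\dots,n\}$.

Let $Z\ge0$ be a function of $S$ with mean $\lambda>0$. For each $i$ let $Z_i$ be a function of $S$ that does not depend on $X_i$, and put $d_i=Z-Z_i$. We call $Z$ *$m$-self-bounding* if the $Z_i$ can be chosen so that

$$0\le d_i\le 1\quad\text{for all }i,\qquad\qquad \sum_{i=1}^n d_i\le mZ. \tag{1}$$

When $m=1$ we simply say *self-bounding*. Changing one variable changes $Z$ by at most one, so $Z$ is bounded. The more general condition $\sum_i d_i\le mZ+b$ with $b\ge0$ reduces to (1) by passing to $Z+b/m$.

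We denote a Poisson variable with mean $\lambda$ by $N_\lambda$. The Kullback-Leibler divergence between Poisson distributions with means $z$ and $\lambda$ is

$$\mathrm{kl}_{\mathrm P}(z\|\lambda)=z\ln\frac z\lambda-z+\lambda .$$

It is jointly convex and homogeneous of degree one.

In the learning setting the $X_i$ are i.i.d. labeled examples, and each hypothesis $h\in\mathcal H$ has a loss $\ell_h(X)\in[0,1]$ with variance $\mathbb V(h)$. Its empirical loss is $L_n(h)$ and its empirical variance is $\mathbb V_n(h)=\frac1{n-1}\sum_i(\ell_h(X_i)-L_n(h))^2$. We use $\pi$ for a prior over $\mathcal H$ that is independent of $S$, and $\mathbb E_\rho$ for averaging over $h\sim\rho$.

### 2.2 Comparison for sums and PAC-Bayesian bounds

The following classical result goes back to Hoeffding [4].

**Theorem 1.** *Let $Z$ be a sum of $n$ independent variables in $[0,1]$ with $\mathbb E[Z]=\lambda$, and let $W$ be binomial with parameters $n$ and $\lambda/n$. Then $\mathbb E[\varphi(Z)]\le\mathbb E[\varphi(W)]\le\mathbb E[\varphi(N_\lambda)]$ for every convex $\varphi$.*

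Maurer [3] obtains the PAC-Bayes-kl inequality by applying the first comparison to the exponential of the binary kl divergence. For the variance, Tolstikhin and Seldin [1] start instead from a bound on the moment generating function [9]. They show that for any $c>1$, with probability at least $1-\delta$, for all $\rho$,

$$\mathbb E_\rho[\mathbb V(h)]\le \mathbb E_\rho[\mathbb V_n(h)]+(1+c)\sqrt{\frac{\mathbb E_\rho[\mathbb V_n(h)]\left(\mathrm{KL}(\rho\|\pi)+\ln\frac\nu\delta\right)}{2(n-1)}}+\frac{2c\left(\mathrm{KL}(\rho\|\pi)+\ln\frac\nu\delta\right)}{n-1}, \tag{2}$$

where $\nu$ is the size of a grid, of order $\ln n/\ln c$.

### 2.3 Concentration of self-bounding functions

The basic result on self-bounding functions is due to Boucheron, Lugosi, and Massart [5].

**Theorem 2.** *If $Z$ is self-bounding with mean $\lambda$, then $\mathbb E[e^{\theta Z}]\le\mathbb E[e^{\theta N_\lambda}]$ for all real $\theta$. Hence $e^{-\mathrm{kl}_{\mathrm P}(t\|\lambda)}$ bounds $\mathbb P(Z\ge t)$ for $t\ge\lambda$ and bounds $\mathbb P(Z\le t)$ for $0\le t\le\lambda$.*

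Theorem 2 gives the Chernoff bound of the Poisson distribution, which exceeds the Poisson tail by an unbounded factor. For $m>1$ the published bounds on the upper tail are of Bernstein type [7, 8, 16], so their exponents eventually grow linearly in $t$ rather than as $t\ln t$.

A separate line of work derives concentration from *size biasing* [12, 13]. The size-biased version $Z^s$ of $Z$ is defined by $\mathbb E[f(Z^s)]=\mathbb E[Zf(Z)]/\lambda$. A coupling with $Z^s\le Z+m$ exists if and only if

$$\mathbb E[Zf(Z)]\le\lambda\,\mathbb E[f(Z+m)]\qquad\text{for all nondecreasing }f:[0,\infty)\to\mathbb R. \tag{3}$$

Arratia and Baxendale [13] showed that (3) gives tails of Poisson type. Daly [14] showed that an integer-valued variable satisfying (3) with $m=1$ is dominated by $N_\lambda$ in convex order. Such couplings are usually constructed model by model for explicit sums, and self-bounding has been treated as a competing method [15, Section 4.3].

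## 3 Main Results

Our central result is Theorem 4. We begin with the decomposition on which it rests.

### 3.1 Decomposition of self-bounding functions

The decomposition does not require bounded increments.

**Theorem 3.** *Let $Z$ be integrable with mean $\lambda$. Suppose that $\sum_i d_i\le Z$ and $0\le d_i\le c_i$, where $c_i$ is a function of $X_i$ alone. Then there are nonnegative functions $w_0,w_1,\dots,w_n$ of $S$, with $w_i\le c_i$ for $i\ge1$, such that almost surely*

$$Z=w_0+\sum_{i=1}^n w_i\qquad\text{and}\qquad\lambda=w_0+\sum_{i=1}^n\mathbb E_i[w_i]. \tag{4}$$

If $Z$ is a sum of independent nonnegative terms, we can take the $w_i$ to be those terms and $w_0=0$. In general each $w_i$ depends on the whole sample. The content of the theorem is that the second identity nevertheless holds almost surely, and not only on average.

### 3.2 Poisson comparison

**Theorem 4.** *Let $Z$ be self-bounding with mean $\lambda$. For every convex $\varphi:[0,\infty)\to\mathbb R$,*

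$$\mathbb E[\varphi(Z)]\le\mathbb E[\varphi(N_\lambda)]. \tag{5}$$

*The right hand side is the supremum of the left hand side over all $n$ and all self-bounding functions with mean $\lambda$.*

Taking $\varphi(z)=e^{\theta z}$ recovers Theorem 2. Other choices give, for example, the optimal bounds $\mathbb E|Z-\lambda|^q\le\mathbb E|N_\lambda-\lambda|^q$ for all real $q\ge1$, and $\mathbb E[\min(Z,t)]\ge\mathbb E[\min(N_\lambda,t)]$ for all $t$.

We note that [1, 9] work with the weaker condition that $\sum_i d_i^2$ is bounded by a multiple of $Z$. That condition is not enough for (5). For independent uniform signs $\sigma_i$, the function $(\sigma_1+\dots+\sigma_n)_+^2/(16n)$ satisfies $\sum_i d_i^2\le Z$, yet the tail of its limiting distribution decays only exponentially.

The next theorem connects the two methods of Section 2.3, for every integer $m$.

**Theorem 5.** *Let $m$ be a positive integer and let $Z$ be $m$-self-bounding with mean $\lambda$. For every bounded function $g$ of $S$,*

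$$\mathbb E\Big[Z\min_{|T|\le m}\mathbb E_T[g]\Big]\le\lambda\,\mathbb E[g]. \tag{6}$$

*In particular (3) holds, so there is a coupling with $Z^s\le Z+m$.*

On a finite space, apply (6) to indicators of Hamming neighborhoods of radius $m$. Hall's theorem then shows that the distribution of $S$ reweighted by $Z/\lambda$ can be obtained from the original one by changing at most $m$ observations.

**Corollary 1.** *Under the conditions of Theorem 5, let $\mu=\lambda/m$ and $N=N_\mu$. For every integer $k>\mu$,*

$$\mathbb P(Z\ge mk)\le\frac{k\,\mathbb P(N=k)}{k-\mu}\le\left(1+\frac{\mu}{(k-\mu)^2}\right)\mathbb P(N\ge k), \tag{7}$$

*and for every integer $0\le k<\mu$,*

$$\mathbb P(Z\le mk)\le\frac{\mu\,\mathbb P(N=k)}{\mu-k}\le\left(1+\frac{k}{(\mu-k)^2}\right)\mathbb P(N\le k). \tag{8}$$

Binomial variables are self-bounding, so for $m=1$ no bound in terms of $\lambda$ can be smaller than the Poisson tail. At an integer $x\sqrt\lambda$ away from the mean, Corollary 1 therefore determines the worst-case tail of a self-bounding function within a factor of $1+1/x^2$.

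For unbounded increments, Theorem 3 gives a sharp moment inequality. Let $B_q=\mathbb E[N_1^q]$ be the $q$-th Bell number.

**Corollary 2.** *Under the conditions of Theorem 3, for every integer $q\ge2$,*

$$\mathbb E[Z^q]\le B_q\max\Big\{\lambda^q,\ \sum_{i=1}^n\mathbb E[c_i^q]\Big\},$$

*and $B_q$ cannot be replaced by a smaller constant.*

This is the known optimal constant for sums of independent nonnegative variables [22]. Related moment inequalities, without optimal constants, were obtained by the entropy method in [21].

### 3.3 PAC-Bayes-kl inequality for self-bounding functions

Theorem 4 lets us replace a self-bounding function by a Poisson variable in any PAC-Bayesian bound built from a convex distance, in the manner of Germain et al. [17]. We state the kl form.

**Theorem 6.** *Let $R$ be a positive integer. For each $h\in\mathcal H$ let $Z_h$ be a self-bounding function of $S$ with values in $[0,R]$ and mean $\lambda_h$. For any prior $\pi$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\rho$ simultaneously,*

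$$\mathrm{kl}_{\mathrm P}\big(\mathbb E_\rho[Z_h]\,\big\|\,\mathbb E_\rho[\lambda_h]\big)\le\mathrm{KL}(\rho\|\pi)+\ln\frac{2+\sqrt{2R/\pi}}{\delta}. \tag{9}$$

Under the square root, $\pi$ is the numerical constant. The Poisson divergence was used for sub-Poissonian losses by Hellström and Guedj [18], and a version of (9) with a larger logarithmic term can be derived from Theorem 2. Theorem 4 gives the square root dependence, just as Theorem 1 does in [3].

**Corollary 3.** *Let $n\ge2$, $\gamma=\frac{n}{4(n-1)^2}$, and $R=\lceil n^2\gamma\rceil$. Let $\varepsilon(\rho)$ be the right hand side of (9) divided by $n$. With probability at least $1-\delta$, for all $\rho$ simultaneously,*

$$\mathrm{kl}_{\mathrm P}\big(\mathbb E_\rho[\mathbb V_n(h)]+\gamma\,\big\|\,\mathbb E_\rho[\mathbb V(h)]+\gamma\big)\le\varepsilon(\rho), \tag{10}$$

*and consequently*

$$\mathbb E_\rho[\mathbb V(h)]\le\mathbb E_\rho[\mathbb V_n(h)]+\sqrt{2\big(\mathbb E_\rho[\mathbb V_n(h)]+\gamma\big)\varepsilon(\rho)}+\varepsilon(\rho). \tag{11}$$

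Inequality (10) is two-sided and needs no grid. The coefficient of the last term drops from $2c$ in (2) to $1$ in (11). The price is the shift $\gamma\approx1/(4n)$ and a logarithmic term of order $\ln n$ rather than $\ln\ln n$.

The coefficient $1$ is optimal. For a single hypothesis with a Bernoulli loss of bias $n^{-1/2}$, the event $\mathbb V_n(h)=0$ has probability at least $e^{-(1+o(1))n\mathbb V(h)}$.

## 4 Proofs

The operators $\mathbb E_i$ are positive and idempotent, and they commute. We will use their average

$$G=\frac1n\sum_{j=1}^n\mathbb E_j .$$

The power $G^t$ is the average of all products $\mathbb E_{j_1}\cdots\mathbb E_{j_t}$. A product containing every index equals $\mathbb E$, and the remaining products make up a fraction of at most $n(1-1/n)^t$. Hence $G^tf\to\mathbb E[f]$ in $L^1$ for integrable $f$, and uniformly for bounded $f$.

*Proof of Theorem 3.* We construct a map on decompositions that preserves the first identity in (4) and applies $G$ to the right hand side of the second.

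In this proof the indices run over $0,1,\dots,n$. Put $d_0=Z-\sum_{i\ge1}d_i\ge0$, and let $\mathbb E_0$ be the identity operator. Then

$$\sum_j d_j=Z,\qquad\qquad\mathbb E_j[Z-d_j]=Z-d_j\quad\text{for all }j. \tag{12}$$

Let $\mathcal W$ be the set of vectors $w=(w_0,\dots,w_n)$ of nonnegative functions with $\sum_iw_i=Z$ and $w_i\le c_i$ for $i\ge1$, almost surely. It contains $d=(d_0,\dots,d_n)$. Define

$$\Lambda(w)=\sum_i\mathbb E_i[w_i].$$

We need to find $w\in\mathcal W$ with $\Lambda(w)=\lambda$.

Fix $w\in\mathcal W$. Since $w$ and $d$ have the same sum, we can set $s=\sum_i(w_i-d_i)_+=\sum_i(d_i-w_i)_+$. Let

$$M_{ij}=\frac{(w_i-d_i)_+(d_j-w_j)_+-(d_i-w_i)_+(w_j-d_j)_+}{s},$$

with $M_{ij}=0$ where $s=0$. This matrix transports $w$ to $d$. From the definition,

$$M_{ij}=-M_{ji},\qquad\sum_jM_{ij}=w_i-d_i,\qquad w_i-M_{ij}\ \text{ lies between }w_i\text{ and }d_i. \tag{13}$$

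Define a new vector $w'$ by

$$w_i'=\frac1n\sum_{j\ne i}\mathbb E_j[w_i-M_{ij}],\qquad i=0,\dots,n.$$

We first check that $w'\in\mathcal W$. The sum has $n$ terms, each nonnegative by (13). For $i\ge1$ each term is at most $\mathbb E_j[c_i]=c_i$, so $w_i'\le c_i$. Also by (13), for every $j$,

$$\sum_{i\ne j}(w_i-M_{ij})=(Z-w_j)+(w_j-d_j)=Z-d_j .$$

Together with (12) this gives

$$n\sum_iw_i'=\sum_j\mathbb E_j[Z-d_j]=\sum_j(Z-d_j)=nZ .$$

Next we compute $\Lambda(w')$. Because $M$ is antisymmetric and the operators commute, $\sum_{i\ne j}\mathbb E_i\mathbb E_j[M_{ij}]=0$, where the sum is over ordered pairs. Therefore

$$n\Lambda(w')=\sum_{i\ne j}\mathbb E_j\mathbb E_i[w_i]=\sum_{j=0}^n\mathbb E_j[\Lambda(w)]-\Lambda(w)=\sum_{j=1}^n\mathbb E_j[\Lambda(w)].$$

That is, $\Lambda(w')=G\Lambda(w)$.

Starting from $d$ and iterating, we obtain $w^{(t)}\in\mathcal W$ with $\Lambda(w^{(t)})=G^t\Lambda(d)$. This converges in $L^1$ to $\mathbb E[\Lambda(d)]=\lambda$. Since $0\le w^{(t)}_i\le Z$, the sequence $w^{(t)}$ is uniformly integrable. By the Dunford-Pettis theorem a subsequence converges weakly in $(L^1)^{n+1}$ to some $w$. The set $\mathcal W$ is closed and convex, hence weakly closed, so $w\in\mathcal W$. The map $\Lambda$ is linear and bounded, so $\Lambda(w)=\lambda$. $\square$

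*Proof of Theorem 4.* Take $w$ from Theorem 3 with $c_i=1$. Let $g$ be a bounded nondecreasing function on $[0,\infty)$. Since $0\le Z_i\le Z$ and $Z_i$ does not depend on $X_i$,

$$\mathbb E\big[\mathbb E_i[w_i]\,g(Z)\big]\ge\mathbb E\big[\mathbb E_i[w_i]\,g(Z_i)\big]=\mathbb E[w_i\,g(Z_i)].$$

Multiplying the second identity in (4) by $g(Z)$ thus gives

$$\lambda\,\mathbb E[g(Z)]\ge\mathbb E\Big[w_0\,g(Z)+\sum_{i=1}^nw_i\,g(Z-d_i)\Big]. \tag{14}$$

Fix an integer $k\ge1$ and let

$$g(z)=(z-k+1)_+-(z-k)_+,\qquad u(z)=(k+1)(z-k)_+-k(z-k-1)_+ .$$

We claim that the expression inside the expectation on the right of (14) is at least $u(Z)$.

If $Z\le k$, then $u(Z)=0$ and the claim is clear. If $Z\ge k+1$, all values of $g$ in the expression equal $1$, so the expression equals $Z=u(Z)$.

It remains to treat $Z=k+r$ with $0<r<1$. Here $g(Z)=1$ and $g(Z-d_i)=1-(d_i-r)_+$. Using $w_i\le1$, the expression equals

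$$k+r-\sum_{i=1}^nw_i(d_i-r)_+\ \ge\ k+r-\sum_{i=1}^n(d_i-r)_+ .$$

Let $j$ be the number of indices with $d_i>r$. If $j\le k$, the last sum is at most $k(1-r)$ because $d_i\le1$. If $j\ge k+1$, it is at most $k+r-(k+1)r=k(1-r)$ because $\sum_id_i\le Z$. In both cases the expression is at least $(k+1)r=u(Z)$, which proves the claim.

We conclude that $\mathbb E[u(Z)]\le\lambda\,\mathbb E[g(Z)]$. For $N=N_\lambda$ there is equality:

$$\mathbb E[u(N)]=\mathbb E[N\mathbf 1\{N\ge k+1\}]=\lambda\,\mathbb P(N\ge k)=\lambda\,\mathbb E[g(N)].$$

Put $e_k=\mathbb E[(Z-k)_+]-\mathbb E[(N-k)_+]$. Subtracting the equality from the inequality, we get

$$e_k+k(e_k-e_{k+1})+\lambda(e_k-e_{k-1})\le0\qquad\text{for all }k\ge1. \tag{15}$$

We have $e_0=0$ and $e_k\to0$. If some $e_k$ were positive, the sequence would attain a positive maximum at an index $k\ge1$, and (15) would fail there. Hence $e_k\le0$ for all $k$.

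The piecewise linear interpolation of $\varphi$ at the integers is

$$\bar\varphi(z)=\varphi(0)+\big(\varphi(1)-\varphi(0)\big)z+\sum_{k\ge1}\big(\varphi(k+1)-2\varphi(k)+\varphi(k-1)\big)(z-k)_+ .$$

By convexity $\varphi\le\bar\varphi$, and the coefficients in the sum are nonnegative. Thus $\mathbb E[\varphi(Z)]\le\mathbb E[\bar\varphi(Z)]\le\mathbb E[\bar\varphi(N)]=\mathbb E[\varphi(N)]$.

For optimality, subtract an affine function so that $\varphi\ge0$. Binomial variables with mean $\lambda$ are self-bounding, and their mass functions converge to that of $N$. Fatou's lemma completes the proof. $\square$

For Theorem 5 we compare two Markov chains, one that preserves the distribution of $S$ and one that preserves its reweighting by $Z$. The idea is a discrete counterpart of the coupling of diffusions used to bound $L^\infty$ transport distances in [23].

*Proof of Theorem 5.* Replacing $Z_i$ by $\max(Z_i,0)$ preserves (1), so we may assume $d_i\le Z$. Let $\alpha_j=d_j/Z$, with $\alpha_j=0$ where $Z=0$. Then $\alpha_j\in[0,1]$ and $\alpha:=\sum_j\alpha_j\le m$. For bounded $v$ define

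$$Kv=\frac1n\sum_{j=1}^n\big((1-\alpha_j)\mathbb E_j[v]+\alpha_jv\big).$$

Since $Z(1-\alpha_j)=Z_j$ does not depend on $X_j$, we have $\mathbb E[Z\,Kv]=\mathbb E[Zv]$.

Write $g^-=\min_{|T|\le m}\mathbb E_T[g]$. We claim that $K(g^-)\le(Gg)^-$ pointwise. With $v=g^-$, this says that for every $T$ with $|T|\le m$,

$$\sum_{j=1}^n\mathbb E_{T\cup\{j\}}[g]\ge\sum_{j=1}^n\big((1-\alpha_j)\mathbb E_j[v]+\alpha_jv\big). \tag{16}$$

For every $j$ we have $\mathbb E_{T\cup\{j\}}[g]=\mathbb E_j\mathbb E_T[g]\ge\mathbb E_j[v]$. If $|T|<m$, then also $\mathbb E_{T\cup\{j\}}[g]\ge v$, and (16) holds term by term.

Now let $|T|=m$ and put $\beta=\max_{i\in T}\mathbb E_i[v]$. For $i\in T$ and any $j$, the set $(T\cup\{j\})\setminus\{i\}$ has at most $m$ elements, so

$$\mathbb E_{T\cup\{j\}}[g]=\mathbb E_i\,\mathbb E_{(T\cup\{j\})\setminus\{i\}}[g]\ge\mathbb E_i[v].$$

Thus every term on the left of (16) is at least $\beta$. A term with $j\notin T$ is therefore at least $(1-\alpha_j)\mathbb E_j[v]+\alpha_j\beta$. The $m$ terms with $j\in T$ all equal $\mathbb E_T[g]\ge\max(v,\beta)$, so their sum is at least $\alpha v+(m-\alpha)\beta$. The total coefficient of $\beta$ in these lower bounds is

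$$m-\alpha+\sum_{j\notin T}\alpha_j=\sum_{i\in T}(1-\alpha_i).$$

Since $\beta\ge\mathbb E_i[v]$ for $i\in T$, inequality (16) follows.

By the claim, $\mathbb E[Zg^-]=\mathbb E[Z\,K(g^-)]\le\mathbb E[Z(Gg)^-]$. Iterating,

$$\mathbb E[Zg^-]\le\mathbb E[Z(G^tg)^-]\le\mathbb E[Z\,G^tg]\to\lambda\,\mathbb E[g],$$

which is (6). For (3), take $g=f(Z+m)$. Changing at most $m$ variables decreases $Z$ by at most $m$, so $g^-\ge f(Z)$. $\square$

The PAC-Bayesian step uses the following standard consequence of the Donsker-Varadhan formula and Markov's inequality (see [1, Lemma 1]).

**Lemma 1.** *For any function $f(h,S)$ and any prior $\pi$, with probability at least $1-\delta$, for all $\rho$ simultaneously,*

$$\mathbb E_\rho[f(h,S)]\le\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta+\ln\mathbb E_\pi\mathbb E_S\big[e^{f(h,S)}\big].$$

*Proof of Theorem 6.* By Lemma 1 and joint convexity of $\mathrm{kl}_{\mathrm P}$, it suffices to show for each $h$ that

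$$\mathbb E\big[e^{\mathrm{kl}_{\mathrm P}(Z_h\|\lambda_h)}\big]\le2+\sqrt{2R/\pi}. \tag{17}$$

This is trivial if $\lambda_h=0$, so let $\lambda=\lambda_h\in(0,R]$ and $\theta=\ln(R/\lambda)$. Put $\varphi(z)=e^{\mathrm{kl}_{\mathrm P}(z\|\lambda)}$ on $[0,R]$, and continue it by its tangent line $\varphi(R)(1+\theta(z-R))$ for $z>R$. Then $\varphi$ is convex, and by Theorem 4 the left hand side of (17) is at most $\sum_{k\ge0}\varphi(k)\mathbb P(N_\lambda=k)$.

The term $k=0$ equals $1$. For $1\le k\le R$ the term equals $k^ke^{-k}/k!\le1/\sqrt{2\pi k}$, and these terms sum to at most $\sqrt{2R/\pi}$. For $k=R+j$ with $j\ge1$ the term equals $(1+\theta j)e^{-\theta j}\,\mathbb P(N_R=R+j)$, and these terms sum to at most $1$. $\square$

*Proof of Corollary 3.* Fix $h$ and put $y_i=\ell_h(X_i)$. Let $\bar y$ be the average of all the $y_j$ and $\bar y_i$ the average with $y_i$ omitted. Let $U=n\mathbb V_n(h)$ and $U_i=\frac n{n-1}\sum_{j\ne i}(y_j-\bar y_i)^2$. The update formula for a sum of squares gives

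$$U-U_i=(y_i-\bar y_i)^2=\Big(\frac n{n-1}\Big)^2(y_i-\bar y)^2 .$$

Hence $0\le U-U_i\le1$ and $\sum_i(U-U_i)=U+\frac{U}{n-1}$. Since $\sum_i(y_i-\bar y)^2\le n/4$, we have $\frac{U}{n-1}\le n\gamma$. Therefore $Z_h=U+n\gamma$ is self-bounding, takes values in $[0,n^2\gamma]$, and has mean $n(\mathbb V(h)+\gamma)$. Theorem 6 and homogeneity give (10).

For (11), let $z>0$ and $x=\sqrt{2\varepsilon/z}$. At $\lambda=z+\sqrt{2z\varepsilon}+\varepsilon=z(1+x+x^2/2)$, the inequality $\ln(1+x+x^2/2)\le x$ gives $\mathrm{kl}_{\mathrm P}(z\|\lambda)\ge zx^2/2=\varepsilon$. The divergence is strictly increasing in $\lambda\ge z$, so (10) implies (11). $\square$

## 5 Examples and Comparison

We first compare (7) with Theorem 2 for $m=1$. By Stirling's formula,

$$\frac{k\,\mathbb P(N_\lambda=k)}{k-\lambda}\le\frac{\sqrt{k/(2\pi)}}{k-\lambda}\,e^{-\mathrm{kl}_{\mathrm P}(k\|\lambda)} .$$

Table 1 evaluates this factor, together with the factor $1+\lambda/(k-\lambda)^2$ that limits any further improvement.

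Table 1: Upper bounds on two ratios for $\mathbb P(Z\ge k)$ with $\lambda=100$.

| $k$ | 120 | 130 | 150 | 200 |
|---|---|---|---|---|
| Bound (7) relative to Theorem 2 | 0.219 | 0.152 | 0.098 | 0.057 |
| Bound (7) relative to the best possible | 1.25 | 1.12 | 1.04 | 1.01 |

### 5.1 Empirical processes

Let $\mathcal F$ be a countable class of nonnegative functions, let $b_f\ge0$ be bounded offsets, and put

$$Z=\sup_{f\in\mathcal F}\Big(b_f+\sum_{j}f(X_j)\Big),\qquad Z_i=\sup_{f\in\mathcal F}\Big(b_f+\sum_{j\ne i}f(X_j)\Big).$$

Assume that $Z$ is finite and integrable. Then $0\le d_i\le\sup_ff(X_i)$. Also $\sum_iZ_i\ge(n-1)Z$, which is the condition $\sum_id_i\le Z$. Corollary 2 shows that such a supremum satisfies Rosenthal's inequality with the same constant as a single sum.

If the functions take values in $[0,1]$, then $Z$ is self-bounding and Theorem 4 applies. In particular, suppose that all hypotheses in a countable class have expected loss $L(h)\le p$. Choosing $b_h=n(p-L(h))$ shows that the shifted uniform deviation $np+n\sup_h(L_n(h)-L(h))$ is dominated in convex order by the Poisson variable with the same mean.

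### 5.2 Combinatorial quantities

The empirical VC dimension, the base-two VC entropy, and the length of the longest increasing subsequence are self-bounding [5, 6]. Theorems 4 and 6 apply to all of them.

Now suppose that a nonnegative integer-valued $Z$ changes by at most one when a single variable changes. Suppose also that whenever $Z=s$, some set of at most $ms$ variables certifies that $Z\ge s$. Taking $Z_i$ to be the infimum over $X_i$ shows that $Z$ is $m$-self-bounding [7]. For such certifiable functions, Corollary 1 gives an upper tail of order $\exp(-(1+o(1))(t/m)\ln t)$ as $t\to\infty$ with $\lambda$ fixed, uniformly in $n$. The bounds of [7, 8, 16] have an exponent linear in $t$ in this regime.

## 6 Conclusions and future work

We showed that the Poisson distribution is extremal among self-bounding functions for every convex criterion. Thus the Poisson comparison of Theorem 1 extends from independent sums to the whole class, with no loss. We also showed that the self-bounding condition always yields a bounded size-bias coupling, and we derived a PAC-Bayes-kl inequality for self-bounding functions and for the variance.

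Several questions remain. For $m>1$ we obtained a coupling and tail bounds, but we did not identify the extremal distributions. Our variance bound uses only the empirical variance, whereas the single-hypothesis bounds of Martinez-Taboada and Ramdas [20] also adapt to the fourth moment. Finally, the coin-betting bounds of Jang et al. [19] for the loss hold uniformly over the sample size. It would be interesting to know whether the decompositions (4) for different sample sizes can be linked to give time-uniform bounds for self-bounding functions.

## A Proof of Corollary 1

Let $Y=Z/m$ and write $\mathcal Af(y)=yf(y)-\mu f(y+1)$. By Theorem 5, $\mathbb E[\mathcal Af(Y)]\le0$ for every nondecreasing $f$. Hence, if such an $f$ satisfies $\mathcal Af\ge\kappa>0$ on a set $I$ and $\mathcal Af\ge-1$ elsewhere, then

$$\mathbb P(Y\in I)\le\frac1{1+\kappa}. \tag{18}$$

We build $f$ from solutions of the Stein-Chen equation [24], extended to real arguments.

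**Upper tail.** For $y\ge0$ let $F(y)=\int_1^\infty t^{y-1}e^{\mu(1-t)}\,dt$. This function is increasing, and integrating the derivative of $t^ye^{\mu(1-t)}$ gives $\mathcal AF=-1$. Starting from $F(1)=1/\mu$, this recursion yields

$$F(k)=\frac{\mathbb P(N<k)}{H},\qquad H:=k\,\mathbb P(N=k)=\mathbb E[(N-\mu)\mathbf 1\{N\ge k\}].$$

Take $f(y)=F(\min(y,k))$. For $y<k$ we have $\mathcal Af(y)\ge\mathcal AF(y)=-1$. For $y\ge k$ we have $\mathcal Af(y)\ge(k-\mu)F(k)$. Since $H\ge(k-\mu)\mathbb P(N\ge k)$, inequality (18) gives

$$\mathbb P(Y\ge k)\le\frac{H}{H+(k-\mu)\mathbb P(N<k)}\le\frac H{k-\mu}=\mathbb P(N\ge k)+\frac{\mathbb E[(N-k)_+]}{k-\mu}.$$

Finally, $\mathbb P(N\ge k+j)\le(\mu/k)^j\,\mathbb P(N\ge k)$. Summing over $j\ge1$ gives $\mathbb E[(N-k)_+]\le\frac{\mu}{k-\mu}\mathbb P(N\ge k)$, which proves (7).

**Lower tail.** For $y>0$ let $F(y)=-\int_0^1t^{y-1}e^{\mu(1-t)}\,dt$. Again $F$ is increasing and $\mathcal AF=-1$. Starting from $F(1)=-(e^\mu-1)/\mu$, we get

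$$F(k+1)=-\frac{\mathbb P(N>k)}{H},\qquad H:=\mu\,\mathbb P(N=k)=\mathbb E[(\mu-N)\mathbf 1\{N\le k\}].$$

Take $f(y)=F(\max(y,k+1))$. For $y>k$ we have $\mathcal Af(y)\ge-1$. For $y\le k$ we have $\mathcal Af(y)\ge(\mu-k)|F(k+1)|$. As before,

$$\mathbb P(Y\le k)\le\frac{H}{H+(\mu-k)\mathbb P(N>k)}\le\frac H{\mu-k}=\mathbb P(N\le k)+\frac{\mathbb E[(k-N)_+]}{\mu-k}.$$

Summing $\mathbb P(N\le k-j)\le(k/\mu)^j\,\mathbb P(N\le k)$ over $j\ge1$ proves (8). $\square$

## B Proof of Corollary 2

Let $D=\max\{\lambda,(\sum_i\mathbb E[c_i^q])^{1/q}\}$, which we may assume finite, and take $w$ from Theorem 3. For $1\le j\le q-1$, Hölder's inequality, (4), and $w_i\le c_i$ give, almost surely,

$$\sum_{i=1}^n\mathbb E_i[w_ic_i^j]\le\Big(\sum_{i=1}^n\mathbb E_i[w_i]\Big)^{1-\frac j{q-1}}\Big(\sum_{i=1}^n\mathbb E[c_i^q]\Big)^{\frac j{q-1}}\le D^{j+1}.$$

Let $0\le r\le q-1$. Using $0\le Z_i\le Z\le Z_i+c_i$ and the fact that $Z_i$ does not depend on $X_i$,

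$$\begin{aligned}
\mathbb E[Z^{r+1}]&\le\mathbb E\Big[w_0Z^r+\sum_{i=1}^nw_i(Z_i+c_i)^r\Big]\\
&=\mathbb E\Big[w_0Z^r+\sum_{j=0}^r\binom rj\sum_{i=1}^nZ_i^{r-j}\,\mathbb E_i[w_ic_i^j]\Big]\le\sum_{j=0}^r\binom rjD^{j+1}\,\mathbb E[Z^{r-j}].
\end{aligned}$$

In the last step we combined the term $j=0$ with $w_0Z^r$ using (4). The Bell numbers satisfy $B_0=1$ and $B_{r+1}=\sum_j\binom rjB_{r-j}$, so induction gives $\mathbb E[Z^q]\le B_qD^q$.

For optimality, let $Z=\sum_iX_i$ with Bernoulli variables of bias $1/n$, and take $c_i=X_i$. Then $D=1$ and $\mathbb E[Z^q]\to B_q$ as $n\to\infty$. $\square$
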